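# Can One Estimator Be Optimal for Every Loss? Instance-Dependent Reinforcement Learning under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes under a generative model in which the draws at different state–action pairs may depend on one another in an arbitrary, unknown way. We give a one-pass, model-free algorithm that, from $N$ samples per pair, returns with high probability the *exact* optimal $Q$-function of a process whose transition distributions all lie within squared Hellinger distance $\mathrm{polylog}/N$ of the true ones. We also show that in this model no procedure can rule out such a process using $N/\mathrm{polylog}$ samples. Thus, at a polylogarithmic cost in sample size, one estimator attains the two-point local minimax risk at every instance and for all pseudometric losses at once. There is no condition on the discount factor, the action gaps or ties. For policy evaluation we compute this risk explicitly, including at sample sizes below the horizon. The greedy policy is instance-optimal up to a second-order additive term, whereas the plug-in policy can be worse by a factor of nearly the horizon.

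## 1 Introduction

Some Markov decision processes (MDPs) are far easier to learn than others, and a worst-case bound does not say which. Khamaru, Pananjady, Ruan, Wainwright and Jordan [12] measured the difficulty of an instance by its *local minimax risk*. This is the error that remains when the learner is told that the truth is either that instance or its hardest alternative. For policy evaluation in the $\ell_\infty$-norm, they bounded this risk from below and matched the bound with variance-reduced temporal difference learning. Both results need the number $N$ of samples per state to exceed a power of the horizon $H=1/(1-\gamma)$. They asked whether these thresholds are needed, and what happens below them.

One would like an instance-dependent theory with no such thresholds. It should cover control as well as evaluation. It should also cover the other errors that matter for decisions, such as the error in an advantage or the choice of a wrong action. Finally, it should not rest on independence across states. Simulators often drive all states with a common random seed, and in an inventory problem a single observed demand yields a transition from every state.

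We develop such a theory for the generative model with unspecified dependence across state–action pairs. The central result is a statistical form of *backward stability* [23]: we compute the exact solution of an MDP that cannot be distinguished from the true one with slightly fewer samples. The estimator thereby exhibits a hard alternative that accounts for its own error, however that error is measured.

### 1.1 Related work

**Instance-dependent results.** The lower bound in [12] assumes $N\gtrsim H^2$ and a further instance-dependent condition. The upper bound assumes $N\gtrsim H^3$. Mou et al. [16] treat general contractive operators, again above a threshold polynomial in $H$. Khamaru et al. [13] treat optimal $Q$-functions in the $\ell_\infty$-norm, under conditions involving the optimality gap. Variance-dependent bounds for plug-in policy evaluation appear in [18, 14].

**Worst-case theory.** The minimax rate is $\sqrt{H^3/N}$ up to logarithms [2]. Model-based methods attain it over the full range of accuracies [14, 24]. The leave-one-out method [1] controls the Bellman residual of the plug-in estimator, but it requires independent rows. Model-free methods based on monotone variance reduction [20] and truncated updates [10] needed $N\gtrsim H^2$ or more, until Chen, Lu and Zhang [6] reached the full range using dyadic variance reduction. Their guarantees are worst-case bounds on sup-norm errors.

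**Dependent sampling.** Common random numbers are standard in policy search [17] and empirical dynamic programming [7]. Recent work gives limit theorems [5], minimax rates for small errors with exogenous inputs [19], and examples of poor out-of-sample behavior [11]. We know of no finite-sample instance-optimality theorem for control in this setting.

### 1.2 Contributions

**The local minimax risk at every sample size.** For every loss, the risk is a modulus of continuity over a *rectangular* Hellinger neighborhood, up to a logarithm in the radius (Theorem 1). For policy evaluation we compute this modulus (Proposition 1). This answers the questions of [12] in the present model.

**Suboptimality of the plug-in policy.** Under common random numbers, the policy that is optimal for the empirical MDP can lose order $H^3/N$ on an instance whose local risk is $O(H^2/N)$ (Proposition 2).

**An estimator that is optimal for every loss.** Theorem 2 gives a backward stable estimator that runs in linear time. Its instance optimality for $Q$-functions and for policies follows in Corollaries 1 and 2.

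The inner loop of our algorithm is essentially that of [6], for which we need a different, scale-free analysis. Passing a reshaped reward to a subroutine also appears in [25], and shortening the horizon as a regularizer in [9]. The new algorithmic step is an outer loop whose confidence offsets *increase* across epochs. It drives the empirical residual to zero geometrically, although the statistical precision stays fixed.

Our benchmark is that of the dependent model. When independence is promised and the state space is large, particular losses admit smaller errors. Section 3.1 compares the two benchmarks.

### 1.3 Notation

Inequalities, products, absolute values and positive parts of vectors are entrywise. We write $\|f\|_{\rm sp}=\max f-\min f$ and $\operatorname{mid}(f)=(\max f+\min f)/2$. The squared Hellinger distance is $\operatorname{hel}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2\in[0,2]$. It is jointly convex, subadditive over products, at most the $\chi^2$-divergence, and at least the squared total variation distance. The symbols $C,C_1$ denote universal constants.

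## 2 Background and problem formulation

### 2.1 Markov decision processes

There are $D$ states and finitely many actions. The set $\mathcal X$ of state–action pairs has size $m$. Fix $\gamma\in(0,1)$. An instance $\mathcal P=(P,r)$ consists of next-state distributions $p_x$ and mean rewards $r_x$ for $x\in\mathcal X$.

For $f\in\mathbb R^D$, the vectors $Pf$ and $\sigma(f)$ in $\mathbb R^{\mathcal X}$ contain the mean and standard deviation of $f$ under each $p_x$. We regard $f$ as a function on $\mathcal X$ through $f(s,a)=f(s)$. The optimal $Q$-function $Q(\mathcal P)$ is the unique solution of
$$Q=r+\gamma P\max_aQ .$$
We write $V^\pi_{\mathcal P}$ for the value of a stationary, possibly randomized policy $\pi$, and $V^*_{\mathcal P}$ for the optimal value. Policy evaluation is the case of one action.

### 2.2 Observation model

We observe $N$ i.i.d. samples. Sample $k$ contains, for every $x\in\mathcal X$, a next state $X_{k,x}\sim p_x$ and a reward $R_{k,x}\sim\mathcal N(r_x,\sigma_r^2)$, where $\sigma_r\ge0$. *Only these marginals are specified.* Let $\Gamma(\mathcal P)$ be the set of all joint laws of one sample with these marginals. The product law gives the model of [12].

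### 2.3 Local minimax risk

A *loss* is a measurable pseudometric $d$ on $\mathbb R^{\mathcal X}$. Examples are any norm, the error in one state's value, the error in one advantage, and the indicator that two $Q$-functions have different greedy actions.

For an estimator $\widetilde Q$ based on $n$ samples, let $\operatorname{err}(\widetilde Q;\mathcal P)$ be the least $\varepsilon$ such that
$$\mathbb P_\mu\big[d(\widetilde Q,Q(\mathcal P))>\varepsilon\big]\le\tfrac14\qquad\text{for all }\mu\in\Gamma(\mathcal P).$$
Following [4, 12], define
$$\mathfrak M_n(\mathcal P;d)=\sup_{\mathcal P'}\ \inf_{\widetilde Q}\ \max\big\{\operatorname{err}(\widetilde Q;\mathcal P),\ \operatorname{err}(\widetilde Q;\mathcal P')\big\}. \tag{1}$$
We use a quartile where [12] uses a mean. The quartile is at most four times the mean, so an estimator that attains (1) also attains its counterpart in expectation.

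For policy learning, define $\mathfrak R_n(\mathcal P)$ in the same way, with rules that output a stationary policy $\pi$ and with loss $\|V^*_{\mathcal P}-V^\pi_{\mathcal P}\|_\infty$.

## 3 Main results

**Local complexity measure.** Define the rectangular neighborhood
$$\mathfrak N(\mathcal P;\eta)=\big\{(P',r'):\ \operatorname{hel}^2(p_x,p'_x)\le\eta\ \text{ and }\ (r_x-r'_x)^2\le\eta\sigma_r^2\ \text{ for all }x\big\}$$
and the modulus
$$\omega(\eta)\equiv\omega(\mathcal P,d;\eta)=\sup_{\mathcal P'\in\mathfrak N(\mathcal P;\eta)}d\big(Q(\mathcal P),Q(\mathcal P')\big).$$

### 3.1 Local minimax lower bound

**Theorem 1.** *For every instance, every loss and every $n\ge1$,*
$$\frac12\,\omega\Big(\frac1{200\,n\log(en)}\Big)\ \le\ \mathfrak M_n(\mathcal P;d)\ \le\ \omega\Big(\frac3n\Big).$$

The radius does not depend on $m$: every row may be perturbed at once without detection. In the laws used for the proof, the transitions are conditionally independent given a single scalar shock. Rectangular uncertainty sets are usually adopted for tractability [8]. Theorem 1 shows that they are statistically the right sets when dependence is unknown.

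We can evaluate the modulus for policy evaluation in the $\ell_\infty$-norm. For a discount $\beta$, put $H_\beta=1/(1-\beta)$, $U_\beta=(I-\beta P)^{-1}$ and $\theta_\beta=U_\beta r$, and define
$$\Psi_\beta(\eta)=\sqrt\eta\,\big(\beta\|U_\beta\sigma(\theta_\beta)\|_\infty+\sigma_rH_\beta\big)+\eta\beta H_\beta\|\theta_\beta\|_{\rm sp}.$$

**Proposition 1.** *Suppose that there is one action and that $d$ is the $\ell_\infty$-distance.*

*(a) If $\eta H\le1/256$, then $\Psi_\gamma(\eta)/20\le\omega(\eta)\le3\Psi_\gamma(\eta)$.*

*(b) For any $\kappa\in(0,1/2]$ and $\beta=\gamma(1-\kappa)$,*
$$C^{-1}\omega(\kappa/256)\ \le\ \frac{H}{H_\beta}\,\Psi_\beta(\kappa)\ \le\ C\,\omega(3\kappa).$$

Part (a) shows that the term $H\|\theta_\gamma\|_{\rm sp}/N$ in the upper bound of [12] is unavoidable in this model. Part (b) describes the regime $n\ll H$: the difficulty is that of the same chain with horizon $n$, multiplied by $H/n$. For the two-state family of [12] with parameter $\lambda$ and $\gamma\ge1/2$, this gives $\omega(1/n)\asymp H^{1-\lambda}\min\{1,\sqrt{H/n}\}$.

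**Comparison with independent sampling.** If (1) is restricted to product laws, the proof of Theorem 1 gives the lower bound $\frac12\omega(1/(10mn))$. For bounded $m$, our results therefore apply to that benchmark too. In high dimension the benchmarks differ. The functional $\nu$ of [12] satisfies $\nu\le\|U_\gamma\sigma(\theta_\gamma)\|_\infty\le\sqrt D\,\nu$, and we do not claim the rate $\nu/\sqrt N$.

On the other hand, the product benchmark cannot be attained for all losses, even up to polylogarithmic factors. Already for $m$ independent Gaussian means in $\ell_1$-loss, the two-point risk is of order $\sqrt{m/N}$ and the minimax risk is of order $m/\sqrt N$.

### 3.2 Suboptimality of the plug-in policy

The natural candidate for attaining the benchmark is the solution of the empirical MDP. Under dependent sampling it fails.

**Proposition 2.** *Let $\gamma\ge1/2$ and $N\ge H$. There are an instance $\mathcal P$ with two actions, $O(NH)$ states and deterministic rewards in $[-1,1]$, and a law in $\Gamma(\mathcal P)$, such that almost surely every optimal stationary policy $\pi$ of the empirical MDP satisfies*
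$$\|V^*_{\mathcal P}-V^{\pi}_{\mathcal P}\|_\infty\ge\min\Big\{\frac H2,\ \frac{H^3}{40N}\Big\}.$$
*Yet $\mathfrak R_n(\mathcal P)\le12H^2/n$ for all $n\le N$.*

### 3.3 A backward stable estimator

Fix $\delta\in(0,1)$ and a sufficiently large $C_1$. Set
$$L=4\log\frac{2mN}{\delta},\qquad \eta_N=\frac{C_1\log(2mN/\delta)\log^4(eN)}{N}.$$
Let $\kappa$ be the integer power of two in $(\eta_N/16,\eta_N/8]$. When $\eta_N<2$, we use the parameters
$$\beta=\gamma(1-\kappa),\qquad u=\frac{\sqrt\kappa}{10},\qquad K=\frac8\kappa,\qquad \ell=\log_2K,\qquad M=2\ell+4 .$$
Note that $H_\beta\le1/\kappa$ whatever the value of $\gamma$.

For $v\in(0,1]$, define the Bernstein width
$$w_v(f)=v\,\sigma(f)+v^2\|f\|_{\rm sp}.$$
Each of its entries is a seminorm in $f$. For $0\le\alpha<\alpha'\le1$, let
$$\mathsf{Est}(f;v,\alpha,\alpha')=\widehat Pf-\frac{\alpha+\alpha'}2\big(v\,\widehat\sigma(f)+v^2\|f\|_{\rm sp}\big).$$
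Here $\widehat Pf$ and $\widehat\sigma^2(f)$ are the sample mean and unbiased sample variance from $\lceil4L/(v^2(\alpha'-\alpha)^2)\rceil$ fresh samples. Lemma 2 below shows that, with high probability,
$$\alpha\,w_v(f)\ \le\ Pf-\mathsf{Est}(f;v,\alpha,\alpha')\ \le\ \alpha'\,w_v(f). \tag{2}$$

#### 3.3.1 A single epoch

We work with nonnegative costs $c\in\mathbb R^{\mathcal X}$. Let $J^*(c)$ be the minimal $\beta$-discounted cost under the true kernel $P$. Let $h_k$ be the largest power of two dividing $k$. The following routine uses the dyadic differences and capped updates of [6].

**Algorithm 1: RunEpoch$(c,B)$.**

1. Set $J_0=0$, $g_0=0$ and $\tau=B/K$.
2. For $k=1,\dots,K$:
   - Let $J_k$ be $\min_a(c+\beta g_{k-1})$, clipped entrywise to $[J_{k-1},\,J_{k-1}+\tau]$.
   - If $k<K$, set $g_k=g_{k-h_k}+\mathsf{Est}\big(J_k-J_{k-h_k};\ \tfrac1{16\ell\sqrt{h_k}},\,0,\,1\big)$.
3. Return $J_K$.

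#### 3.3.2 Overall algorithm

**Algorithm 2.**

1. Let $\widehat r$ be the average reward in the first $\lceil N/2\rceil$ samples. If $\eta_N\ge2$, return $\widehat Q=\widehat r+\gamma H\max_a\widehat r$.
2. Set $c=\max\widehat r-\widehat r$, $\ R=\max_s\min_ac(s,a)$, $\ B_t=2^{-t}R/\kappa$, $\ Y_0=0$ and $c_0=c$.
3. For $t=0,\dots,M-1$, set
$$Y_{t+1}=Y_t+\mathrm{RunEpoch}(c_t,B_t),$$
$$c_{t+1}=\Big(c+\beta\,\mathsf{Est}\big(Y_{t+1};u,\tfrac tM,\tfrac{t+1}M\big)-Y_{t+1}\Big)_+ .$$
4. With $Z=Y_M+c_M$ and $W=\min_aZ$, return
$$\widehat Q=H\max\widehat r-Z-\gamma\kappa H\operatorname{mid}(W).$$

Step 3 re-estimates the Bellman residual in every epoch. Ordinarily, fresh noise would keep this residual at the noise level. Here the errors of successive epochs lie in successive bands of (2), so the new noise cannot raise it.

#### 3.3.3 Instance-dependent guarantees

**Theorem 2.** *For every instance $\mathcal P$, every $\mu\in\Gamma(\mathcal P)$ and every $N\ge1$, the following holds with probability at least $1-\delta$. There is an instance $\mathcal P'=(P',\widehat r)\in\mathfrak N(\mathcal P;\eta_N)$ such that*
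$$\widehat Q=Q(\mathcal P').$$
*If $\eta_N<2$, then also $P'\ge P/2$. The algorithm makes one pass over the data, takes $O(mN)$ arithmetic operations and stores $O(m\log(eN))$ numbers.*

The algorithm does not know $P'$, and in general could not: estimating a row to this Hellinger accuracy takes about $D$ times as many samples.

For the corollaries, put
$$n=\Big\lfloor\frac{N}{2400\,C_1\log(2mN/\delta)\log^5(eN)}\Big\rfloor$$
and assume $n\ge1$. This condition involves neither $\gamma$ nor $(P,r)$.

**Corollary 1 (optimality for every loss).** *With probability at least $1-\delta$, simultaneously for all losses $d$,*
$$d\big(\widehat Q,Q(\mathcal P)\big)\le2\,\mathfrak M_n(\mathcal P;d).$$

**Corollary 2 (optimality of the greedy policy).** *Suppose that $\sigma_r=0$ and $\|r\|_\infty\le1$. With probability at least $1-\delta$, every policy $\widehat\pi$ that is greedy for $\widehat Q$ satisfies*
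$$\|V^*_{\mathcal P}-V^{\widehat\pi}_{\mathcal P}\|_\infty\le\min\Big\{2\,\mathfrak R_n(\mathcal P)+\frac{3H^2}n,\ \ 16\sqrt{\eta_NH^3}\Big\}.$$

**Consequences.** The estimator selects an action only if that action is optimal in some instance that $n$ samples cannot exclude. In particular, it identifies the optimal policy exactly as soon as the two-point bound permits, up to the polylogarithmic factor.

The second bound in Corollary 2 recovers the discounted minimax guarantee of [6], up to logarithms. The additive term in the first bound is smaller than the minimax rate by a factor of order $\sqrt{H/n}$. On the instance of Proposition 2 the first bound is at most $27H^2/n$. For $N\ge H^2$, this beats the plug-in policy by a factor $H/\mathrm{polylog}$.

## 4 Proofs

### 4.1 Proof of Theorem 1

Binary experiments have least upper bounds in Blackwell's order [3, 22]. The following lemma is a quantitative form of this fact.

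**Lemma 1.** *If $\eta\le1/25$ and $\mathcal P'\in\mathfrak N(\mathcal P;\eta)$, there are $\mu\in\Gamma(\mathcal P)$ and $\mu'\in\Gamma(\mathcal P')$ with $\operatorname{hel}^2(\mu,\mu')\le4\eta\log(e/\eta)$.*

See Appendix A for the proof. For $\eta=1/(200n\log(en))$, it gives
$$\operatorname{hel}^2(\mu^{\otimes n},\mu'^{\otimes n})\le\frac{2+\log200}{50}<\frac14 ,$$
so the total variation distance is below $1/2$. This yields the following principle.

$(\ast)$ *Let $\mathcal P'\in\mathfrak N\big(\mathcal P;1/(200n\log(en))\big)$. If the losses of every decision at $\mathcal P$ and at $\mathcal P'$ sum to at least $\Delta$, then the two-point risk is at least $\Delta/2$.*

Indeed, the events that the loss is below $\Delta/2$ at $\mathcal P$ and at $\mathcal P'$ are disjoint. They cannot have probability at least $3/4$ under $\mu^{\otimes n}$ and $\mu'^{\otimes n}$ respectively. The lower bound follows from $(\ast)$ and the triangle inequality.

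For the upper bound, if $\mathcal P'\in\mathfrak N(\mathcal P;3/n)$, output $Q(\mathcal P)$. Otherwise a single coordinate of the data separates the two instances. A likelihood ratio test on that coordinate errs with probability at most $e^{-3/2}$ for a transition, or $\mathbb P[\mathcal N(0,1)>\sqrt3/2]$ for a reward. Both numbers are below $1/4$, so the error in (1) is zero. ∎

### 4.2 Proof of Theorem 2

A Gaussian tail bound gives $\|\widehat r-r\|_\infty^2\le\eta_N\sigma_r^2$ with probability at least $1-\delta/2$. If $\eta_N\ge2$, every kernel is admissible, and the output solves the MDP in which all states are absorbing. Assume from now on that $\eta_N<2$, so that $\kappa<1/4$.

Since $\sum_{k=1}^{K-1}h_k=\ell K/2$, the calls to $\mathsf{Est}$ use
$$O\big(M(L\ell^3K+LM^2/u^2)\big)=O(L\ell^4/\kappa)$$
samples. This is at most $\lfloor N/2\rfloor$ when $C_1$ is large. Each sample is processed once. At step $k$, Algorithm 1 needs to retain $(J_j,g_j)$ only for the at most $\ell+1$ indices $j$ obtained by clearing trailing bits of $k$. This proves the claims on time and memory.

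We use three lemmas, proved in Appendix B.

**Lemma 2.** *With probability at least $1-\delta/2$, every call to $\mathsf{Est}$ satisfies (2).*

**Lemma 3.** *Consider a chain with one action and any discount $\beta$. If $f=U_\beta e$ and $v^2H_\beta\le1/16$, then*
$$\beta\|U_\beta w_v(f)\|_\infty\le2v\sqrt{H_\beta}\,\big\|U_\beta|e|\big\|_\infty .$$

**Lemma 4.** *On the event of Lemma 2, if $c\ge0$ and $J^*(c)\le B$, then the output $J$ of $\mathrm{RunEpoch}(c,B)$ satisfies*
$$c+\beta PJ-J\ge0\qquad\text{and}\qquad J\ge J^*(c)-B/4 .$$

We work on the event of Lemma 2 and write $w=w_u$.

#### 4.2.1 The residual decays geometrically

Let $\mathcal G(Y)=c+\beta PY-Y$ be the true residual. We show by induction that, for $0\le t\le M$,
$$0\le c_t\le\mathcal G(Y_t)\le c_t+\beta\tfrac tM\,w(Y_t), \tag{3}$$
$$J^*(c_t)\le B_t. \tag{4}$$
For $t=0$ we have $\mathcal G(0)=c$, and the myopic policy costs at most $RH_\beta\le B_0$.

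Assume (3) and (4) at $t$. Put $\Delta=Y_{t+1}-Y_t$ and $G=c_t+\beta P\Delta-\Delta$. Lemma 4 gives $G\ge0$. Since $\mathcal G(Y_{t+1})=\mathcal G(Y_t)+G-c_t$, we have
$$0\le G\le\mathcal G(Y_{t+1})\le G+\beta\tfrac tM\,w(Y_t). \tag{5}$$
By (2),
$$\Big(\mathcal G(Y_{t+1})-\beta\tfrac{t+1}M w(Y_{t+1})\Big)_+\le c_{t+1}\le\Big(\mathcal G(Y_{t+1})-\beta\tfrac tM w(Y_{t+1})\Big)_+ . \tag{6}$$
As $\mathcal G(Y_{t+1})\ge0$, this proves (3) at $t+1$.

The upper bounds in (5) and (6) carry the same coefficient $t/M$, and $w(Y_t)-w(Y_{t+1})\le w(\Delta)$. Therefore
$$c_{t+1}\le G+\beta\,w(\Delta). \tag{7}$$
Only the width of the *increment* appears in this bound.

Let $\pi$ be a deterministic optimal policy for $c_t$. Restrict all vectors to its actions, and let $U=(I-\beta P^\pi)^{-1}$. Then
$$Uc_t=J^*(c_t)\le B_t,\qquad UG=J^*(c_t)-\Delta\le B_t/4,\qquad \Delta=U(c_t-G).$$
Since $u\sqrt{H_\beta}\le1/10$, Lemma 3 gives $\beta Uw(\Delta)\le\frac15\cdot\frac54B_t=B_t/4$. By (7), $J^*(c_{t+1})\le Uc_{t+1}\le B_t/2$. This is (4) at $t+1$.

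#### 4.2.2 An entrywise bound on the backward error

We have $W-Y_M=\min_ac_M$, which lies in $[0,B_M]$ by (3) and (4). Define $e$ by
$$Z=c+\beta(PW-e). \tag{8}$$
Then $e=\beta^{-1}(\mathcal G(Y_M)-c_M)+P(W-Y_M)$. Using (3) and $w(f)\le\|f\|_{\rm sp}$, we get
$$0\le e\le w(Y_M)+B_M\le w(W)+2B_M .$$

We now absorb the term $B_M=\kappa R/1024$. Evaluating (8) at minimizers of $Z(s,\cdot)$ gives $R\le\max W-\beta\min W+\max e$. Evaluating it at a pair with $c=0$ gives $0\le\beta\max W-\min W$. Adding these inequalities,
$$R\le2\|W\|_{\rm sp}+\max e\le3\|W\|_{\rm sp}+2B_M .$$
Hence $R\le4\|W\|_{\rm sp}$ and $2B_M\le u^2\|W\|_{\rm sp}$. We conclude that
$$0\le e\le u\,\sigma(W)+2u^2\|W\|_{\rm sp}. \tag{9}$$

#### 4.2.3 Constructing the alternative

We construct $P'$ so that
$$P'W=(1-\kappa)(PW-e)+\kappa\operatorname{mid}(W). \tag{10}$$
If $W$ is constant, then $e=0$ and we take $P'=P$.

Otherwise fix $x$, and write $p=p_x$ and $\sigma=\sigma(W)_x$. If $\sigma\ge4u\|W\|_{\rm sp}$, put $e_1=\min\{e_x,u\sigma\}$ and tilt $p$ linearly, as in the lower bound of [12]:
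$$q(y)=p(y)\Big(1-e_1\frac{W(y)-pW}{\sigma^2}\Big).$$
If $\sigma<4u\|W\|_{\rm sp}$, put $e_1=0$ and $q=p$. In both cases $q$ is a distribution with
$$q\ge\tfrac34p,\qquad qW=pW-e_1,\qquad \chi^2(q\|p)\le u^2 .$$

By (9), the remainder $e_2=e_x-e_1$ lies between $0$ and $6u^2\|W\|_{\rm sp}=0.06\,\kappa\|W\|_{\rm sp}$. So there is a distribution $q'$, supported on a maximizer and a minimizer of $W$, with
$$q'W=\operatorname{mid}(W)-(1-\kappa)e_2/\kappa .$$
The row $p'_x=(1-\kappa)q+\kappa q'$ satisfies (10) and $p'_x\ge p/2$. By convexity, $\operatorname{hel}^2(p,p'_x)\le u^2+2\kappa\le\eta_N$.

Finally, let $z=\gamma\kappa H\operatorname{mid}(W)$. Equations (8) and (10) give
$$c+\gamma P'(W+z)=Z+\gamma\kappa\operatorname{mid}(W)+\gamma z=Z+z .$$
Since $W+z=\min_a(Z+z)$ and $c=\max\widehat r-\widehat r$, this is the equation $\widehat Q=\widehat r+\gamma P'\max_a\widehat Q$. ∎

### 4.3 Proofs of the corollaries

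The choice of $n$ ensures that $12\eta_N\le\eta:=1/(200n\log(en))$. On the event of Theorem 2, every loss satisfies $d(\widehat Q,Q(\mathcal P))\le\omega(\eta)$. Corollary 1 now follows from Theorem 1.

For Corollary 2 we need an expansion of the value function, proved in Appendix C.

**Lemma 5.** *Consider instances with one action. Let $\mathcal P'\in\mathfrak N(\mathcal P;\eta)$ with $\eta H\le1/64$, and let $\theta,\theta'$ be the two value functions. Put $e=r'-r+\gamma(P'-P)\theta$ and $A=\|U_\gamma|e|\|_\infty$. Then*
$$\|\theta'-\theta-U_\gamma e\|_\infty\le8\sqrt{\eta H}\,A\qquad\text{and}\qquad A\le2\Psi_\gamma(\eta).$$
*If $r'=r$ and $\|r\|_\infty\le1$, then also $A\le4\sqrt{\eta H^3}$.*

By convexity of $\operatorname{hel}^2$, the lemma applies to the chains induced by any stationary policy.

Let $\mathcal P'=(P',r)$ be given by Theorem 2, so that $\widehat\pi$ is optimal for $\mathcal P'$. If $\eta_NH\le1/64$, then $\|V^\pi_{\mathcal P'}-V^\pi_{\mathcal P}\|_\infty\le8\sqrt{\eta_NH^3}$ for all $\pi$, which gives the second bound. Otherwise that bound exceeds $2H$ and is trivial.

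For the first bound we extrapolate beyond $\mathcal P'$. Since $P'\ge P/2$, the matrix $P''=2P'-P$ is a kernel. For each row,
$$\operatorname{hel}^2(p,p'')\le\sum\frac{(p-p'')^2}{p+p''}=2\sum\frac{(p-p')^2}{p'}\le2(1+\sqrt2)^2\operatorname{hel}^2(p,p')\le\eta .$$
Thus both $\mathcal P'$ and $\mathcal P''=(P'',r)$ lie in $\mathfrak N(\mathcal P;\eta)$. The linear term in Lemma 5 for $\mathcal P''$ is twice that for $\mathcal P'$, and each remainder is at most $32\eta H^2$. Hence, for every $\pi$,
$$\|V^\pi_{\mathcal P}+V^\pi_{\mathcal P''}-2V^\pi_{\mathcal P'}\|_\infty\le\varepsilon:=256\eta H^2 .$$
When $\eta H>1/64$, this holds because the left side is at most $4H$.

Optimality of $\widehat\pi$ for $\mathcal P'$ now gives, for every $\pi$,
$$V^\pi_{\mathcal P}+V^\pi_{\mathcal P''}\le2V^{\widehat\pi}_{\mathcal P'}+\varepsilon\le V^{\widehat\pi}_{\mathcal P}+V^*_{\mathcal P''}+2\varepsilon .$$
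So the losses of any policy at $\mathcal P$ and $\mathcal P''$ sum to at least $\|V^*_{\mathcal P}-V^{\widehat\pi}_{\mathcal P}\|_\infty-2\varepsilon$. Apply $(\ast)$ and note that $2\varepsilon\le3H^2/n$. ∎

### 4.4 Proof of Proposition 1

**Part (a).** The upper bound is immediate from Lemma 5. The lemma also shows that $\omega(\eta)\ge A/2$ for every alternative whose vector $e$ has constant sign. We use three such alternatives, writing $\theta=\theta_\gamma$.

- Adding $\sqrt\eta\sigma_r$ to all rewards gives $A_1=\sqrt\eta\sigma_rH$.
- Mix every row, with weight $\eta/2$, with a point mass at a maximizer of $\theta$, or else at a minimizer. The two resulting vectors $|e|$ sum to $\gamma\eta\|\theta\|_{\rm sp}/2$. So one choice gives $A_2\ge\gamma\eta H\|\theta\|_{\rm sp}/4$.
- Multiply each row with $\sigma(\theta)_x>\sqrt\eta\|\theta\|_{\rm sp}$ by $1+\sqrt\eta(\theta-p_x\theta)/\sigma(\theta)_x$. This gives $A_3\ge\gamma\sqrt\eta\|U_\gamma\sigma(\theta)\|_\infty-\gamma\eta H\|\theta\|_{\rm sp}$.

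All three lie in $\mathfrak N(\mathcal P;\eta)$. Thus $\Psi_\gamma(\eta)\le A_1+8A_2+A_3\le20\,\omega(\eta)$.

**Part (b).** Let $\eta=\kappa/256$, and let $\omega_\beta$ be the modulus at discount $\beta$. Part (a) gives $\omega_\beta(\eta)\asymp\Psi_\beta(\kappa)$. Put $\zeta=\gamma\kappa H$, so that $1+\zeta=H/H_\beta$.

For any instance $\mathcal P'$, we have $\theta'_\gamma=\theta'_\beta+\gamma\kappa(I-\gamma P')^{-1}P'\theta'_\beta$. Hence
$$\zeta\min\theta'_\beta\le\theta'_\gamma-\theta'_\beta\le\zeta\max\theta'_\beta . \tag{11}$$
It follows that
$$\omega(\eta)\le(1+\zeta)\,\omega_\beta(\eta)+\zeta\|\theta_\beta\|_{\rm sp}\le C(1+\zeta)\Psi_\beta(\kappa).$$

Conversely, take $\mathcal P'\in\mathfrak N(\mathcal P;\eta)$. Mix its rows, with weight $\kappa$, with a point mass at a maximizer of $\theta'_\beta$, or else at a minimizer. The two resulting instances lie in $\mathfrak N(\mathcal P;3\kappa)$. Their $\gamma$-discounted values are $\theta'_\beta+\zeta\max\theta'_\beta$ and $\theta'_\beta+\zeta\min\theta'_\beta$.

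The choice $\mathcal P'=\mathcal P$ gives $\zeta\|\theta_\beta\|_{\rm sp}\le2\omega(3\kappa)$. For general $\mathcal P'$, comparing these values with (11) for $\mathcal P$ gives
$$\omega(3\kappa)\ge(1+\zeta)\|\theta'_\beta-\theta_\beta\|_\infty-\zeta\|\theta_\beta\|_{\rm sp}.$$
Therefore $(1+\zeta)\,\omega_\beta(\eta)\le3\omega(3\kappa)$. ∎

### 4.5 Proof of Proposition 2

Let $F=\lceil NH\rceil$ and $\epsilon=\min\{1,H^2/(20N)\}$. The states are $y_j,z_j$ for $1\le j\le F$, and an absorbing goal with reward one. In each sample, one seed $\xi$, uniform on $\{1,\dots,F\}$, drives all transitions.

- At $y_j$, the action *draw* earns $-\epsilon$ and leads to $y_\xi$. The action *stop* earns zero and leads to $z_j$.
- At $z_j$, both actions earn zero. They lead to the goal if $\xi=j$, and stay at $z_j$ otherwise.

If label $j$ was observed, the empirical value of $z_j$ is at least $\gamma H^2/(N+H)\ge\gamma H^2/(2N)$. If it was not observed, that value is zero. In the empirical MDP a draw always yields an observed label, so drawing is worth at least
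$$-\epsilon+\frac{\gamma^3H^2}{2N}>0 .$$
Every empirically optimal policy therefore draws at every unobserved label.

In the true MDP, stopping has the same nonnegative value at every label. A draw yields an unobserved label with probability at least $1-N/F\ge\gamma$. Started at an unobserved label, the policy thus loses at least $\epsilon/(1-\gamma^2)\ge\epsilon H/2$ relative to stopping at once.

To bound $\mathfrak R_n$, it suffices, as in Section 4.1, to consider alternatives in $\mathfrak N(\mathcal P;\eta)$ with $\eta=3/n$. In these, each step enters the goal with probability at most $(F^{-1/2}+\sqrt\eta)^2\le4\eta$, and leaves it with probability at most $\eta$. The optimal value is therefore at most $4\eta H^2$ away from the goal. Always stopping has value at least $0$ there, and at least $H-\eta H^2$ at the goal. Its loss is at most $4\eta H^2$. ∎

## 5 Discussion

When dependence across state–action pairs is unknown, the two-point local minimax risk describes the difficulty of an MDP at all sample sizes, up to a polylogarithmic change in the sample size. One linear-time estimator attains it for every pseudometric loss. No threshold depending on the horizon or the gaps is needed.

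Several questions remain. An inflation of the sample size by $\log m$ is necessary already for Gaussian means in the $\ell_\infty$-norm, but we do not know the right power of $\log N$. We do not know whether the additive term in Corollary 2 can be removed. Our alternative adds transitions of small probability, so the case of a known transition graph with $N\ll H$ is not covered. Finally, Lemma 4 uses a Bellman inequality that holds for every action, and an extension to zero-sum games would need a different argument.

## A Proof of Lemma 1

We use Strassen's theorem [21]. If two integrable real random variables $\xi$ and $T$ have equal means, and $\mathbb E(\xi-z)_+\le\mathbb E(T-z)_+$ for all $z$, then they can be coupled so that $\mathbb E[T\mid\xi]=\xi$.

**A common shock.** Let $z_0=\sqrt{2\eta}$. Let $T$ be symmetric with $|T|=\min\{1,z_0/\sqrt\upsilon\}$, where $\upsilon$ is uniform on $(0,1)$, and call its law $\Lambda$. Then $\mathbb P[T>z]=\eta/z^2$ for $z_0\le z<1$, and $\mathbb ET^2=2\eta\log(e/(2\eta))$.

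Fix $x$. Draw $y$ from $\bar p=(p_x+p'_x)/2$, and put
$$\xi=\xi(y)=\frac{p'_x(y)-p_x(y)}{p'_x(y)+p_x(y)}\in[-1,1].$$
Then $p_x=\bar p(1-\xi)$ and $p'_x=\bar p(1+\xi)$. Moreover, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\operatorname{hel}^2(p_x,p'_x)\le\eta$.

We check Strassen's condition. For $z\ge z_0$, it follows by integrating Chebyshev's inequality. For $0\le z<z_0$, the assumption $\eta\le1/25$ gives
$$\mathbb E(\xi-z)_+\le\tfrac12\mathbb E|\xi|\le\tfrac12\sqrt\eta\le\sqrt{\eta/2}-\eta=\mathbb E(T-z_0)_+\le\mathbb E(T-z)_+ .$$
For $z<0$, apply these bounds to $-\xi$ and use $\mathbb E(\xi-z)_+=|z|+\mathbb E(-\xi-|z|)_+$.

We can therefore couple $y$ and $T$ so that $\mathbb E[T\mid y]=\xi(y)$. Let $k_x(\cdot\mid T)$ be the conditional law of $y$ given $T$. Then
$$\int k_x(y\mid t)(1\mp t)\,\Lambda(dt)=\bar p(y)\big(1\mp\xi(y)\big),$$
which equals $p_x(y)$ for the minus sign and $p'_x(y)$ for the plus sign.

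Draw the shock from $(1-t)\Lambda(dt)$ under $\mu$ and from $(1+t)\Lambda(dt)$ under $\mu'$. Given the shock, draw the next states independently from the kernels $k_x$. The marginals are correct. By data processing, the squared Hellinger distance between the two laws of the transitions is at most
$$\mathbb E\big[2-2\sqrt{1-T^2}\big]\le2\,\mathbb ET^2=4\eta\log\frac e{2\eta}.$$

**Rewards.** Write $r'_x-r_x=\sqrt\eta\,\sigma_rb_x$ with $|b_x|\le1$. Independently of the transitions, set
$$R_x=r_x+\sigma_r\big(b_xG+\sqrt{1-b_x^2}\,G_x\big).$$
The variables $G$ and $G_x$ are independent Gaussians of variance one. All have mean zero, except that $G$ has mean $\sqrt\eta$ under $\mu'$. This adds at most $2(1-e^{-\eta/8})\le\eta/4$ to the squared distance. The total is at most $4\eta\log(e/\eta)$. ∎

## B Proofs of auxiliary lemmas for Theorem 2

### B.1 Proof of Lemma 2

Consider $n'\ge2$ i.i.d. variables with standard deviation $\sigma$, taking values in an interval of length $b$. By [15, Theorems 3 and 10], each of the bounds
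$$|\text{sample mean}-\text{mean}|\le\sigma\sqrt{\frac{2t}{n'}}+\frac{bt}{3n'},\qquad|\widehat\sigma-\sigma|\le b\sqrt{\frac{2t}{n'-1}}$$
fails with probability at most $2e^{-t}$. Take $t=L/4$.

There are at most $N/4$ calls. In each call, $f$ is determined by earlier samples. A union bound over calls and pairs, which needs no independence across pairs, gives failure probability at most $\delta/2$.

On the remaining event, with $\rho=(\alpha'-\alpha)/2$, we have $|\widehat Pf-Pf|\le w_{\rho v}(f)$ and $|\widehat\sigma(f)-\sigma(f)|\le\rho v\|f\|_{\rm sp}$. Hence
$$\Big|Pf-\mathsf{Est}-\tfrac{\alpha+\alpha'}2w_v(f)\Big|\le\rho v\,\sigma(f)+\rho\Big(\rho+\tfrac{\alpha+\alpha'}2\Big)v^2\|f\|_{\rm sp}\le\rho\,w_v(f).$$
This is (2). ∎

### B.2 Proof of Lemma 3

This is a version of the total variance bound of [2]. Let $A=\|U_\beta|e|\|_\infty$, so that $\|f\|_\infty\le A$. Since $f-\beta Pf=e$,
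$$\beta\sigma^2(f)\le\beta Pf^2-(\beta Pf)^2=(\beta P-I)f^2+e\,(f+\beta Pf)\le(\beta P-I)f^2+2A|e| .$$
Applying $U_\beta$ gives $\beta U_\beta\sigma^2(f)\le2A^2$. By Cauchy–Schwarz,
$$\beta U_\beta w_v(f)\le v\sqrt{2H_\beta}\,A+2v^2H_\beta A\le2v\sqrt{H_\beta}\,A .\qquad∎$$

### B.3 Proof of Lemma 4

Put $\lambda=1/(16\ell)$. For $1\le j<K$, let $F_j=J_j-J_{j-h_j}$ and $I_j=\{j,\dots,j+h_j-1\}$. The indices $j$ with $k\in I_j$ are exactly the nonzero integers obtained by clearing trailing bits of $k$. There are at most $\ell$ of them. Unrolling the definition of $g_k$ and using (2), we obtain
$$0\le\varepsilon_k:=PJ_k-g_k\le\sum_{j:\,k\in I_j}w_{\lambda/\sqrt{h_j}}(F_j). \tag{12}$$

**The Bellman inequality.** Let $\mathcal TJ=\min_a(c+\beta PJ)$. We have $J_0\le\mathcal TJ_0$. If $J_k\le\mathcal TJ_k$, then (12) and monotonicity give
$$J_{k+1}\le\max\{J_k,\mathcal TJ_k\}=\mathcal TJ_k\le\mathcal TJ_{k+1}.$$
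Hence $G_k:=c+\beta PJ_k-J_k\ge0$ for every $k$.

**A backward trajectory.** Add an absorbing state $\dagger$, at which all $J_k$ and $J^*(c)$ vanish. Fix a state $s$, set $S_K=s$, and define $S_k$ for $k=K-1,\dots,0$ as follows.

- If $S_{k+1}=\dagger$, set $S_k=\dagger$.
- If $S_{k+1}\ne\dagger$ and $J_{k+1}=J_k+\tau$ at $S_{k+1}$, call step $k$ *idle* and set $S_k=S_{k+1}$.
- Otherwise call step $k$ *active*. Let $x_k=(S_{k+1},a)$, where $a$ minimizes $c+\beta g_k$. Draw $S_k$ from $\beta p_{x_k}+(1-\beta)\delta_\dagger$.

Write $\sum'$ for a sum over active steps. Let $\mathcal E(I)=\mathbb E\sum'_{k\in I}\beta\varepsilon_k(x_k)$ and $\mathcal E=\mathcal E(\{0,\dots,K-1\})$.

At an active step the upper clip does not bind, so $J_{k+1}(S_{k+1})\ge(c+\beta PJ_k-\beta\varepsilon_k)(x_k)$. Summing over $I=\{i,\dots,i'-1\}$ gives
$$\mathbb EJ_{i'}(S_{i'})\ge\mathbb EJ_i(S_i)+\tau\,\mathbb E\,\#\{\text{idle }k\in I\}+\mathbb E{\sum_{k\in I}}'c(x_k)-\mathcal E(I). \tag{13}$$

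The optimality equation gives $J^*(c)(s)\le\mathbb E\sum'c(x_k)+B\,\mathbb P[S_0\ne\dagger]$. If $S_0\neq\dagger$, all $K$ steps are idle or active. The expected number of active steps is at most $H_\beta\le K/8$. Since $B=K\tau$,
$$B\,\mathbb P[S_0\ne\dagger]\le\tau\,\mathbb E\,\#\{\text{idle steps}\}+B/8 .$$
Together with (13) for $i=0$ and $i'=K$, this yields
$$J^*(c)(s)-J_K(s)\le B/8+\mathcal E. \tag{14}$$

**Variance within a block.** Fix $j$ and write $h=h_j$. The function $\phi=h\tau-F_j$ takes values in $[0,h\tau]$, including at $\dagger$. Let $\mathbb E_k$ and $\operatorname{Var}_k$ refer to the draw of $S_k$ given $S_{k+1}$. At an active step,
$$\phi(S_{k+1})-\mathbb E_k\phi(S_k)=(G_j-G_{j-h})(x_k)\le G_j(x_k).$$
As $G_j\ge0$, it follows that
$$\beta\sigma^2(F_j)_{x_k}\le\operatorname{Var}_k\phi(S_k)\le\mathbb E_k\phi^2(S_k)-\phi^2(S_{k+1})+2h\tau\,G_j(x_k).$$
The trajectory moves only at active steps, so the first two terms telescope over $I_j$. For the last term, (13) gives
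$$\mathbb E{\sum_{k\in I_j}}'G_j(x_k)=\mathbb E\Big[{\sum_{k\in I_j}}'c(x_k)+J_j(S_j)-J_j(S_{j+h})\Big]\le\mathbb E\big[(J_{j+h}-J_j)(S_{j+h})\big]+\mathcal E(I_j).$$
The right side is at most $h\tau+\mathcal E(I_j)$. Therefore
$$\mathbb E{\sum_{k\in I_j}}'\beta\sigma^2(F_j)_{x_k}\le3(h\tau)^2+2h\tau\,\mathcal E(I_j)\le\Big(2h\tau+\tfrac12\mathcal E(I_j)\Big)^2 .$$
Cauchy–Schwarz over the $h$ steps of the block now gives
$$\mathbb E{\sum_{k\in I_j}}'\beta\,w_{\lambda/\sqrt h}(F_j)_{x_k}\le\lambda\Big(2h\tau+\tfrac12\mathcal E(I_j)\Big)+\lambda^2h\tau\le\lambda\Big(3h\tau+\tfrac12\mathcal E(I_j)\Big).$$

**Summing the blocks.** We have $\sum_jh_j\tau=\ell B/2$ and $\sum_j\mathcal E(I_j)\le\ell\mathcal E$. By (12),
$$\mathcal E\le\frac{\lambda\ell}2(3B+\mathcal E)=\frac{3B+\mathcal E}{32}.$$
Hence $\mathcal E\le B/8$, and (14) completes the proof. ∎

## C Proof of Lemma 5

For distributions $p,p'$, write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Centering $f$ at its mean under $p$ and applying Cauchy–Schwarz gives
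$$|(P'-P)f|\le2\sqrt\eta\,\sigma(f)+\eta\|f\|_{\rm sp}\le2w_{\sqrt\eta}(f). \tag{15}$$
Taking $f=\theta$ shows that $A\le2\Psi_\gamma(\eta)$. If $r'=r$ and $\|r\|_\infty\le1$, then (15) and Lemma 3, applied to $\theta=U_\gamma r$, give $A\le4\sqrt{\eta H}\,H$.

Subtracting the two Bellman equations gives $\theta'-\theta=U_\gamma(e+e')$, where $e'=\gamma(P'-P)(\theta'-\theta)$. Let $A'=\|U_\gamma|e'|\|_\infty$. By (15) and Lemma 3,
$$A'\le4\sqrt{\eta H}\,(A+A').$$
Since $4\sqrt{\eta H}\le1/2$, we conclude that $A'\le8\sqrt{\eta H}\,A$. ∎
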